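# The Vehicle Platooning Problem: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Larsson, Sennton, and Larson proved that the decision version of the vehicle platooning problem is NP-complete, both for trucks with a common start and no deadlines and for planar road networks. Their planar proof depends on the hardness of the rectilinear Steiner arborescence problem. We derive both results by short reductions from vertex cover in arbitrary graphs, using no other outside result. The proofs hold for every fixed rational platooning cost factor $0<\eta<1$. The planar instances are series-parallel and have one speed and no deadlines, but several starting nodes. A separate reduction, from monotone planar 3-SAT, shows that the problem stays NP-complete when planarity, one speed, no deadlines, and a common start are imposed together.

*Keywords:* Vehicle Platooning, Computational Complexity, Planar Graphs

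## 1. Introduction

A truck that drives closely behind another meets less air resistance and burns less fuel. A fleet can exploit this by choosing routes and departure times that bring its trucks together. Larsson et al. (2015) formalized this task as the *platooning problem* and proved that its decision version is NP-complete, even on planar graphs.

Their proof has two parts. A reduction from set covering handles trucks with a common start and no deadlines. For planar graphs, they reduce from the rectilinear Steiner arborescence problem, using deadlines, the grid of Hanan (1966), and an exchange argument for trucks that split and merge. Much of the work in this second part lies in the hardness of the arborescence problem, which Shi and Su (2005) obtained by a geometric reduction from planar 3-SAT.

Later hardness results concern variants of the model. Xu et al. (2022) show that a two-truck problem with speed planning and deadlines is weakly NP-hard, because it contains the restricted shortest path problem. Luo (2022) treats tree networks with fixed routes, time windows, and no waiting along the way. Both arguments rely on time constraints. We know of no earlier proof for planar networks without deadlines.

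In this paper we prove both theorems of Larsson et al. from the NP-completeness of vertex cover (Karp, 1972). The planar proof needs no planar source problem, no geometry, and no exchange argument. Its network consists of small pieces placed side by side between two hubs, so it is planar whatever the input graph is. The incidences of the input graph are recorded in the truck missions, on which planarity places no restriction.

The two-hub idea comes from work on Steiner forests. Gassner (2010) proved that problem hard at treewidth three. The construction closest to ours is the planar one of Bateni et al. (2011), in which each variable chooses a hub and demand pairs copy that choice into clause gadgets. Hanaka et al. (2025) use a series-parallel graph with two hubs for Steiner orientation. Our contribution is a gadget of this kind for platooning and the short count that verifies it.

Section 2 states the model and relates fuel cost to the length of a union of shortest paths. Sections 3.1 and 3.2 prove the two theorems. Section 3.3, which those proofs do not need, combines their restrictions. Section 4 concludes.

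## 2. Background

We use the model of Larsson et al. (2015). A road network is a finite, connected, directed graph $G=(V,E)$ that contains the reverse of each of its edges. Each edge $e$ has a positive integer length $w(e)$. We write $w_{\max}$ for the largest length and $w(A)$ for the total length of a set $A\subseteq E$. A *road* is a pair of opposite edges of equal length.

Speeds come from a finite set $H$ of positive integers, and speed $v$ has a rational fuel cost $f(v)>0$ per unit distance. A truck that follows another pays only the fraction $\eta$ of this cost. Throughout, $\eta$ is an arbitrary fixed rational number with $0<\eta<1$.

### 2.1. Definitions

**Definition 1.** An *edge traversal* $T=(e,t,v)$ consists of an edge, an integer start time $t\ge 0$, and a speed. It ends at time $t+w(e)/v$.

**Definition 2.** A *truck mission* $(s,d,\tau)$ consists of a start $s$, a destination $d\ne s$, and a deadline $\tau$. Given a list of $N$ missions, one for each truck, a *platoon routing* $S$ assigns to each truck a sequence of traversals along a walk from its start to its destination. No traversal may start before the previous one ends, and the last must end before the deadline. Waiting at nodes is allowed.

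**Definition 3.** Let $N_S(T)$ be the number of trucks that use the traversal $T$. The *fuel cost* of $S$ is

$$C(S)=\sum_{T=(e,t,v):\ N_S(T)>0} w(e)\,f(v)\,\bigl(1+\eta\,(N_S(T)-1)\bigr).$$

**Definition 4.** The *decision version of the platooning problem* asks whether some routing has cost at most a given integer $K$. The problem is *planar* if $G$ is planar. It is *unlimited* if there is one speed and all deadlines are infinite.

**Note 1.** *Our reductions take $H=\{1\}$ and $f(1)=1$. Where the resulting $K$ is fractional, multiplying $f(1)$ and $K$ by the denominator of $\eta$ gives an equivalent instance with an integer bound.*

With these choices, Definition 3 becomes

$$C(S)=\eta\,L(S)+(1-\eta)\,W(S), \tag{1}$$

where $L(S)$ is the total distance driven by all trucks and $W(S)$ is the total length of the distinct traversals used. Larsson et al. split the cost in the same way.

**Definition 5.** A *trip* is an ordered pair of distinct nodes. A *preserver* for a set of trips is a set of directed edges obtained by choosing one shortest path for each trip and taking the union.

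The name is borrowed from the distance preservers of Coppersmith and Elkin (2006).

### 2.2. Basic Results

We begin with the routine check of membership in NP.

**Theorem 2.1.** *The decision version of the platooning problem is in NP.*

*Proof.* Replacing a closed subwalk by waiting does not raise the cost, so routings with at most $N|V|$ traversals suffice. Sort the set consisting of $0$ and all start times. Wherever two consecutive values differ by more than $w_{\max}$, move all traversals after the gap earlier by a common amount, so that the gap becomes $w_{\max}$. No traversal lasts longer than $w_{\max}$, so the routing stays feasible, and its cost is unchanged. All start times are now at most $N|V|w_{\max}$. Such a routing can be written down and checked in polynomial time. □

The next result removes time and fuel from the reductions. It rests on sending many trucks on each trip, so that they cannot all afford a detour.

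**Theorem 2.2.** *Let $R$ be a set of trips whose shortest-path distances sum to $D$, and let $B\ge0$ be an integer. Consider the unlimited instance with $M=\lfloor B/\eta\rfloor+1$ trucks for each trip and with*

$$K=\eta MD+(1-\eta)B.$$

*(a) If some routing has cost at most $K$, then $R$ has a preserver of length at most $B$.*

*(b) If $R$ has a preserver of length at most $B$ with no directed cycle, then some routing has cost at most $K$.*

*Proof.* (a) Let $C(S)\le K$. If all $M$ trucks of some trip failed to take a shortest path, then $L(S)\ge MD+M$, since lengths are integers. By (1) and $\eta M>B$, this would give $C(S)>K$. We can therefore choose for each trip a shortest path driven by one of its trucks. The union of these paths has length at most $W(S)$. Since $L(S)\ge MD$, equation (1) gives $W(S)\le B$.

(b) Let $A$ be the preserver. Number the nodes $1,\dots,|V|$ so that every edge of $A$ leads to a higher number. Let each truck follow the path chosen for its trip, leaving node number $j$ at time $j\,w_{\max}$. This schedule is feasible, and all trucks using an edge use it together. Hence $L(S)=MD$ and $W(S)=w(A)\le B$, and (1) gives $C(S)\le K$. □

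## 3. NP-Completeness

An instance of *vertex cover* consists of a simple undirected graph $(X,Y)$ and an integer $k$. The question is whether some set of at most $k$ vertices meets every edge. This problem is NP-complete (Karp, 1972).

Write $n=|X|$ and $m=|Y|$, and regard each $y\in Y$ as a two-element subset of $X$. We may assume that no vertex is isolated and that $0\le k\le n$. In the next two reductions $B=O(n+m)$, so the instance in Theorem 2.2 can be built in polynomial time. By Theorem 2.1, only hardness remains to be shown.

### 3.1. Reduction to the Unlimited Platooning Problem

This reduction uses the three-layer graph of Larsson et al. (2015). Theorem 2.2 lets us give every road the same length.

**Theorem 3.1.** *The decision version of the platooning problem is NP-complete, even for unlimited instances in which all trucks share a starting node.*

*Proof.* Take the nodes $\{s\}\cup X\cup Y$. Using roads of length 1, join $s$ to every $x\in X$, and join $x$ to $y$ whenever $x\in y$. The trips are $(s,y)$ for $y\in Y$. The shortest paths for $(s,y)$ are $s\to x\to y$ with $x\in y$.

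A preserver thus amounts to choosing one endpoint of every $y$. It has no directed cycle, and its length is $m$ plus the number of distinct vertices chosen. So there is a preserver of length at most $m+k$ exactly when there is a vertex cover of size at most $k$. Apply Theorem 2.2 with $B=m+k$. □

### 3.2. Reduction to the Planar Platooning Problem

To obtain a planar network, we give each edge $y$ private copies of its two endpoints. A trip ties each copy to its original.

**Theorem 3.2.** *The decision version of the planar platooning problem is NP-complete, even for unlimited instances on series-parallel networks with lengths 1 and 2.*

*Proof.* Create two hubs $a$ and $b$, and add the following pieces, shown in Figure 1.

- For each $x\in X$, add a node $x$, joined to $a$ by a road of length 2 and to $b$ by a road of length 1.
- For each $y=\{x,x'\}\in Y$, add nodes $x_y$, $x'_y$, and $y$. Join both $x_y$ and $x'_y$ to $a$ and to $y$, and join $y$ to $b$. These five roads have length 1.

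```
          2           1
    +---------- x ----------+      one piece for each vertex x
    |                       |
    a ---- x_y ----+        b
    |              |        |
    +----- x'_y -- y -------+      one piece for each edge y = {x, x'}
```

Figure 1: The two kinds of pieces. Unlabeled roads have length 1.

Each piece is series-parallel between $a$ and $b$, and different pieces share only the hubs. The network is therefore series-parallel, and in particular planar.

The table lists the trips and all of their shortest paths.

| Trip | Distance | Shortest paths |
|---|---|---|
| $(b,y)$ for $y\in Y$ | 1 | $b\to y$ |
| $(a,y)$ for $y\in Y$ | 2 | $a\to x_y\to y$, for either $x\in y$ |
| $(x,x_y)$ for $x\in y\in Y$ | 3 | $x\to a\to x_y$ and $x\to b\to y\to x_y$ |

Set $B=n+4m+k$. By Theorem 2.2, it suffices to show two things: a vertex cover of size at most $k$ gives a preserver of length at most $B$ with no directed cycle, and any preserver of length at most $B$ gives such a cover.

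First, let $U$ be a vertex cover with $|U|\le k$. Route the trip $(x,x_y)$ through $a$ if $x\in U$ and through $b$ otherwise. Route $(a,y)$ through a node $x_y$ with $x\in U$. The resulting preserver consists of

- two edges entering each $y$, of total length $2m$;
- one edge entering each $x_y$, of total length $2m$;
- one edge leaving each $x$, of total length $n+|U|$.

Its length is $n+4m+|U|\le B$. It has no directed cycle, because every edge points forward in the order

$$X,\qquad \{a,b\},\qquad \{x_y: x\in U\},\qquad Y,\qquad \{x_y: x\notin U\}.$$

Conversely, let $A$ be a preserver with $w(A)\le B$. The trips $(a,y)$ and $(b,y)$ force $A$ to contain at least two edges entering each $y$. For $x\in X$, let $A_x$ consist of the edges of $A$ that leave $x$ or enter a copy $x_y$ of $x$. These sets are pairwise disjoint and contain no edge entering $Y$. The trips $(x,x_y)$ require an edge leaving $x$ and an edge entering each copy, so

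$$w(A_x)\ge 1+\deg x, \tag{2}$$

where the degree is taken in $(X,Y)$. Let $U$ be the set of vertices for which (2) is strict. Then

$$n+4m+k\ \ge\ w(A)\ \ge\ 2m+\sum_{x\in X}(1+\deg x)+|U|\ =\ n+4m+|U|,$$

so $|U|\le k$.

Finally, let $y\in Y$. The path chosen for $(a,y)$ uses $a\to x_y$ for some $x\in y$. The path chosen for $(x,x_y)$ either leaves $x$ by the edge of length 2 or enters $x_y$ by a second edge, $y\to x_y$. In both cases (2) is strict, so $x\in U$. Hence $U$ is a vertex cover. □

This completes the proof of both theorems of Larsson et al.

**Note 2.** *All lengths, truck counts, and cost bounds above are polynomially bounded, so both problems are strongly NP-complete. The reductions also work with finite deadlines, since the schedule in Theorem 2.2(b) meets any deadline greater than $(|V|+1)w_{\max}$.*

### 3.3. Extension

The planar instances of Larsson et al. have a common start and use deadlines. Those of Theorem 3.2 have no deadlines and use many starts. We now show that the problem is hard without either feature.

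For this result only, we use a planar source problem. In *monotone planar 3-SAT*, the input is a CNF formula with at most three literals per clause, in which each clause has only positive or only negative literals. The formula comes with a crossing-free drawing of its variable–clause incidence graph. The variables lie on a horizontal line, the positive clauses and their edges lie above it, and the negative clauses and their edges lie below it. Deciding whether such a formula is satisfiable is NP-complete (de Berg and Khosravi, 2012).

We encode an assignment as a path through a chain of two-way choices, a standard device found, for example, in Even et al. (1976).

**Theorem 3.3.** *The decision version of the planar platooning problem is NP-complete, even for unlimited instances in which all trucks share a starting node.*

*Proof.* Let the formula have $m\ge1$ clauses and variables $x_1,\dots,x_n$, in their order along the line. Write $\eta=p/q$ with positive integers $p<q$, and set $\Lambda=2n(m+1)q^2$.

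Create nodes $z_0,\dots,z_n$, a node for each literal, and a node for each clause. Join both $x_i$ and $\bar x_i$ to $z_{i-1}$ and to $z_i$ by *chain roads* of length $q$. Join each clause to each of its literals by a *clause road*, of length $\Lambda+(2n-2i+1)p$ if the literal has index $i$.

This network is planar. In the given drawing, split each variable into $x_i$ just above the line and $\bar x_i$ just below it, and place the nodes $z_i$ on the line, alternating with the variables.

Send one truck from $z_0$ to $z_n$ and one from $z_0$ to each clause. Set

$$K=2nq+m(\Lambda+2np).$$

Suppose that the formula is satisfiable. Let all trucks set out together along the path through the true literals, and let each clause truck turn off at a true literal of its clause. The truck bound for $z_n$ leads and pays $2nq$. A truck that turns off at index $i$ pays

$$\eta(2i-1)q+\Lambda+(2n-2i+1)p=\Lambda+2np. \tag{3}$$

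The total is $K$.

Conversely, let $C(S)\le K$. The last steps of the clause trucks are $m$ distinct traversals of clause roads, so $W(S)\ge m\Lambda$. Any further use of a clause road would give $L(S)\ge(m+1)\Lambda$. By (1), the cost would then be at least $m\Lambda+\eta\Lambda$, which exceeds $K$ because $\eta\Lambda=2n(m+1)pq>2nq+2nmp$. All other driving therefore takes place on the chain.

A clause truck that turns off at index $i$ has driven at least $(2i-1)q$ on the chain, and it drives its clause road alone. The truck bound for $z_n$ drives at least $2nq$. If $r$ directed chain edges are used, then (1) and (3) give

$$C(S)\ \ge\ m(\Lambda+2np)+\eta\cdot 2nq+(1-\eta)\,rq.$$

Hence $r\le 2n$. The walk to $z_n$ contains a simple path from $z_0$ to $z_n$, which has $2n$ edges and passes through exactly one literal of each variable. No other chain edge is used, so every clause truck turns off at a literal on this path. Making these literals true satisfies the formula. Membership in NP follows from Theorem 2.1. □

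## 4. Conclusion

For every fixed rational $0<\eta<1$, the NP-completeness of the platooning problem, on general and on planar networks, follows from vertex cover by counting the edges in a union of shortest paths. Deadlines and speed choices play no part in the argument. When trucks may start at different nodes, the problem is already hard on series-parallel networks with lengths 1 and 2. When they share a start, a reduction from monotone planar 3-SAT shows that it remains hard on planar networks.
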